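# The cost of truncating the mean-variance strategy at a value-at-risk limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with a Brownian cash flow trades one stock with constant coefficients. She minimizes the mean square distance of terminal wealth from a target, under a constant dynamic value-at-risk (VaR) limit. A simple rule is to truncate the unconstrained optimal feedback at the limit. We show that this rule is never optimal when the limit permits more than one position, and we determine how far from optimal it can be. Let $S$ be the horizon times the squared Sharpe ratio, and let $R(S)$ be the worst ratio of the truncated cost to the optimal cost over all model parameters. Then $R(S)-1$ has exact order $S^3$ as $S\to0$. For $S\ge1$, $R(S)$ has exact order $S^{-(3+\varphi)/2}e^{S/(2\varphi)}$, where $\varphi$ is the golden ratio. We also find the exact order of the worst ratio over all horizons in a fixed market, provided that the pure hedge lies inside the limit and the unhedgeable risk is sufficiently small.

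## 1. Introduction

The mean-variance criterion of Markowitz (1952) was placed in the framework of stochastic linear-quadratic (LQ) control by Zhou and Li (2000). There the investor steers terminal wealth towards a target, and the optimal holding is an affine function of current wealth. Such a holding is unbounded, so it conflicts with the risk limits under which institutions trade.

Limits based on VaR were studied by Basak and Shapiro (2001) at a single date, and by Yiu (2004) and Cuoco et al. (2008) under continuous re-evaluation. Ye and Li (2010) impose a continuous limit on a mean-variance investor who receives the cash flow of Browne (1995). They show that the limit confines the holding to an interval, and their Theorem 2 asserts that it is optimal to truncate the unconstrained feedback to this interval.

Rules of this kind are optimal in several homogeneous problems. Examples are logarithmic utility (Cvitanić and Karatzas, 1992), the growth rate under risk limits (Pirvu and Žitković, 2009), and mean-variance selection without short sales (Li et al., 2002). They can fail elsewhere, as Escobar-Anel et al. (2023) show in Heston's model. The closest work to ours is Miao and Bai (2026). For the scalar LQ problem with an interval constraint and one Brownian motion, they establish the regularity of the value function and the threshold structure of the optimal feedback. Their numerical examples show that truncation need not be optimal. We know of no earlier result on the worst-case size of the error.

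Motivated by Ye and Li (2010), we ask how much an investor can lose by truncating. Let $\hat J$ and $J^*$ be the mean square distances from the target under the truncated strategy and the optimal constrained strategy. Let $S=\mu^2T/\sigma^2$, where $\mu/\sigma$ is the Sharpe ratio and $T$ the horizon, and put $\varphi=(1+\sqrt5)/2$. We prove three results in the model of Ye and Li.

1. The worst ratio $\hat J/J^*$ exceeds one by a quantity of exact order $S^3$ as $S\to0$. If the pure hedge of the cash flow satisfies the limit, then $J^*\ge(1-S^3/3)\hat J$.
2. For $S\ge1$, the worst ratio lies between two absolute constants times $S^{-(3+\varphi)/2}e^{S/(2\varphi)}$.
3. Fix a market in which the pure hedge lies inside the limit. Suppose that the unhedgeable volatility is at most a quarter of the stock volatility permitted on each side of the hedge. Let $\varepsilon$ be its ratio to the largest finite such allowance. Then the worst ratio over all horizons and targets has exact order $\varepsilon^{-(1-1/\sqrt5)}(\log 1/\varepsilon)^{-(2+1/\sqrt5)}$.

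The best constants are not determined. In the examples that attain the last two orders, the cash flow is nearly hedgeable and both costs are small compared with the square of the limit.

The proofs do not require solving the constrained problem. We bound a given policy by dual variables built from that policy, as in Haugh et al. (2006). We also use the comparison of real-world and risk-neutral probabilities familiar from Browne (1999) and Föllmer and Leukert (2000).

Section 2 recalls the model. Section 3 states the problem and proves that truncation is not optimal. Section 4 treats short horizons. Sections 5 and 6 treat long horizons, first without and then with unhedgeable risk. Section 7 applies the results to the two numerical examples of Ye and Li.

## 2. The Model

### 2.1. Investment with a stochastic cash flow

On a filtered probability space satisfying the usual conditions, let $W^{(1)},W^{(2)}$ be Brownian motions with constant correlation $\rho$, where $\rho^2<1$. If the amount $f_t$ is held in the stock, wealth follows
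$$dX_t=(f_t\mu+\alpha)\,dt+f_t\sigma\,dW^{(1)}_t+\beta\,dW^{(2)}_t,\qquad X_0=x>0,$$
with constants $\mu,\sigma,\beta>0$ and $\alpha\in\mathbb R$. Strategies are progressively measurable and satisfy $E\int_0^Tf_t^2dt<\infty$. We write
$$\theta=\mu/\sigma,\qquad f_h=-\rho\beta/\sigma,\qquad A=\alpha+\mu f_h .$$
The holding $f_h$ is the *pure hedge*. It leaves only the unhedgeable volatility $\beta\sqrt{1-\rho^2}$.

### 2.2. The value-at-risk limit

Fix a level $p\in(0,1/2)$, a risk horizon $\tau>0$ and a limit $\overline{VaR}>0$. Put $N=\Phi^{-1}(1-p)/\sqrt\tau$ and $M=\alpha+\overline{VaR}/\tau$, where $\Phi$ is the standard normal distribution function. VaR is computed with the holding frozen over the risk horizon. By Propositions 1 and 2 of Ye and Li (2010), the limit holds exactly when $f_t$ belongs to
$$\mathcal I=\Big\{f:\ N\sqrt{f^2\sigma^2+\beta^2+2\rho\sigma\beta f}\le f\mu+M\Big\}.$$
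We assume that $\mathcal I$ is not empty. It is then a closed half-line if $N\sigma\le\mu$ and a compact interval if $N\sigma>\mu$.

## 3. Statement of the Problem

For $\gamma>0$, the investor maximizes
$$E[X_T-\gamma X_T^2]=\frac1{4\gamma}-\gamma J,\qquad J=E\Big(\frac1{2\gamma}-X_T\Big)^2,$$
subject to $f_t\in\mathcal I$. We call $J$ the *cost*. Introduce
$$Z=\frac1{2\gamma}-X_t-A(T-t),\qquad v=\frac{\sigma(f-f_h)}\theta,\qquad b=\frac{\beta\sqrt{1-\rho^2}}\theta .$$
Use $\theta^2t$ as the time variable, and denote it again by $t$. Then
$$dZ_t=-v_t(dt+dW_t)+b\,dB_t,\qquad Z_0=z,\qquad J(v)=EZ_S^2, \tag{1}$$
where $S=\theta^2T$ and $W,B$ are independent Brownian motions. A strategy is *admissible* if it takes values in $I=\sigma(\mathcal I-f_h)/\theta$. As $x$ and $\gamma$ vary, $z$ takes every real value.

We also use (1) with $b=0$ and with an arbitrary nonempty closed interval $I$. Cost ratios are unchanged by the reflection $(z,I)\mapsto(-z,-I)$ and by a common rescaling of $z,b,I$. We call $I$ *normalized* if $[0,1]\subset I\subset(-\infty,1]$.

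Throughout, $w_t=e^{t-S}$. The letters $c,K$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They are absolute unless stated otherwise.

**Proposition 1 (Computation of the cost).** *For every strategy and $t\le S$,*
$$w_tEZ_t^2=e^{-S}z^2+b^2(w_t-e^{-S})+E\int_0^tw_u(Z_u-v_u)^2du. \tag{2}$$

*Proof.* The drift of $w_tZ_t^2$ is $w_t((Z_t-v_t)^2+b^2)$. The local martingale part is a martingale, because $\sup_t|Z_t|$ and $(\int_0^S v^2dt)^{1/2}$ are square integrable. ∎

Thus the unconstrained optimum is $v=Z$. In the original variables it is
$$f^*=f_h+\frac{\mu}{\sigma^2}\Big(\frac1{2\gamma}-X_t\Big)-\frac{\mu A(T-t)}{\sigma^2}. \tag{3}$$
In Theorem 1 of Ye and Li (2010), the last denominator is $\mu^2(T-t)+\sigma^2$. The difference comes from treating time-dependent coefficients as constants. We use the corrected formula (3) throughout. The two formulas agree when $A=0$.

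**Definition 1 (Truncated strategy).** Let $\Pi$ be the projection onto $I$. The truncated strategy is $\hat v_t=\Pi(\hat Z_t)$, where
$$d\hat Z_t=-\Pi(\hat Z_t)(dt+dW_t)+b\,dB_t,\qquad \hat Z_0=z. \tag{4}$$
Its cost is $\hat J=\hat J(S,z;b,I)$. The infimum of the cost over admissible strategies is $J^*=J^*(S,z;b,I)$. Finally,
$$R(S)=\sup\hat J/J^*,$$
where the supremum is over all model parameters with $\mu^2T/\sigma^2=S$ and $\mathcal I\ne\emptyset$.

The excess $n(y)=y-\Pi(y)$ is nondecreasing and 1-Lipschitz. We write $n_t=n(\hat Z_t)$. Let $Q$ have density process $\xi_t=e^{-W_t-t/2}$, so that $\tilde W_t=W_t+t$ and $B$ are independent Brownian motions under $Q$. We use two standard facts.

**(F1)** The difference $D$ of two solutions of (4) satisfies $dD=-kD\,d\tilde W$ for a process $k$ with values in $[0,1]$. Hence $D$ is a $Q$-martingale of constant sign. In particular, if $b=0$ and $0\in I$, then $\hat Z$ keeps the sign of $z$.

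**(F2)** Let $b>0$. Then $\hat Z_t$ has full support for $t>0$. Under $P$ or $Q$, the expected value of a Lipschitz terminal or running payoff, given $\hat Z_t=y$, is $C^{1,2}$ for $t<S$ and solves the backward Kolmogorov equation. This is interior regularity for nondegenerate equations with locally Lipschitz coefficients; see Heath and Schweizer (2000).

**Proposition 2 (Truncation is not optimal).** *In the model of Section 2, $\hat J>J^*$ whenever $\mathcal I$ contains more than one point.*

*Proof.* Put $V(t,y)=E[\hat Z_S\mid\hat Z_t=y]$. Let $h$ be continuous with compact support in $(0,S)\times\operatorname{int}I$. For small $|\delta|$, the strategy $\hat v_t+\delta h(t,\hat Z_t)$ is admissible. By the product rule, the derivative of its cost at $\delta=0$ is
$$-2E\int_0^S\big[h\,(V-yV_y)\big](t,\hat Z_t)\,dt .$$
If $\hat v$ were optimal, (F2) would give $V=yV_y$ on $(0,S)\times\operatorname{int}I$. On an open subinterval of $I$ that avoids zero, $V$ is then a time-dependent multiple of $y$. The backward equation and the terminal condition force $V=w_ty$ there.

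Start two solutions $\hat Z<\hat Z'$ of (4) at time $t$ from points $y<y'$ of this subinterval. Since $-\Pi(y)=-y+n(y)$,
$$V(t,y')-V(t,y)=w_t(y'-y)+E\int_t^Sw_u\big(n(\hat Z'_u)-n(\hat Z_u)\big)du .$$
The integrand is nonnegative, and it is positive when $\hat Z_u\notin I$. That event has positive probability, which contradicts $V=w_ty$. ∎

Taking $A=0$ shows that Theorem 2 of Ye and Li (2010) does not hold as stated.

For $z\ge0$, let $\hat J_0(S,z)$ and $J_0^*(S,z)$ be the two costs when $b=0$ and $I=(-\infty,1]$. By (F1), $\hat J(S,z;0,I)=\hat J_0(S,z)$ for every normalized $I$. Let $J_0(v)$ be the cost of $v$ when $b=0$.

**Proposition 3 (Removal of the unhedgeable risk).** *Let $a=\operatorname{dist}(0,I)$, and let $I_0$ be the convex hull of $I\cup\{0\}$.*

*(i) We have $\big(\hat J(S,z;b,I)^{1/2}-\hat J(S,z;0,I_0)^{1/2}\big)^2\le3S(a^2S+a^2+b^2)$.*

*(ii) We have $J^*(S,z;b,I)\ge J^*(S,z;0,I_0)$. For $S\ge1$, also $J^*(S,z;b,I)\ge\max(b^2/2,a^2/11)$.*

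*(iii) If $0\in I$, then $\hat J\le e^SJ^*$.*

*(iv) If $z>0$ and $v$ is a $[0,1]$-valued strategy adapted to $W$, then $R(S)\ge\hat J_0(S,z)/J_0(v)$.*

*Proof.* (i) The projections onto $I$ and $I_0$ differ by at most $a$. The difference of the two truncated processes therefore satisfies
$$dD=-(kD+j)(dt+dW)+b\,dB,\qquad 0\le k\le1,\quad |j|\le a .$$
Hence $\frac d{dt}ED^2\le2aE|D|+a^2+b^2\le ED^2/S+a^2S+a^2+b^2$. Apply Gronwall's inequality and the triangle inequality in $L^2$.

(ii) Conditioning (1) on the path of $W$ removes $B$ and replaces $v_t$ by $E[v_t\mid\mathcal F_t^W]\in I\subset I_0$. Jensen's inequality gives the first claim. For $S\ge1$, (2) gives $J\ge b^2/2$ and
$$a^2\le E\int_{S-1}^Sv^2dt\le2E\int_{S-1}^S\big((Z-v)^2+Z^2\big)dt\le4eJ .$$

(iii) Here $\hat v^2\le2\hat v\hat Z$, so $\hat J\le z^2+b^2S$. By (2), $J^*\ge e^{-S}(z^2+b^2S)$.

(iv) Choose $\alpha=\rho=0$, $N>\theta$, $\beta=\theta b$ and $M=N\theta\sqrt{1+b^2}-\theta^2$. For small $b>0$, the interval $I=\{v:N\theta\sqrt{v^2+b^2}\le\theta^2v+M\}$ is normalized. Then $J^*\le J_0(v)+b^2S$, while $\hat J\to\hat J_0$ as $b\to0$ by (i). ∎

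## 4. Cost of Truncation over Short Horizons

Proposition 3(iii) allows a relative error of order $S$. The true error is much smaller.

**Theorem 1 (The cost of truncation over short horizons).** *For all model parameters,*
$$J^*\ge\big(1-\tfrac{16}3S^3\big)\hat J .$$
*If $f_h\in\mathcal I$, then $J^*\ge(1-\frac13S^3)\hat J$. The order is exact:*
$$\liminf_{S\to0}\frac{R(S)-1}{S^3}\ge\frac1{128}.$$

*Proof.* Let $v$ be admissible. Put
$$h=v-\hat v,\qquad\Delta=Z-\hat Z,\qquad g=h-\Delta,\qquad\|g\|^2=E\int_0^Sw\,g^2dt .$$
Then $d\Delta=-h(dt+dW)$ and $Z-v=n-g$. By (2),
$$\hat J-J(v)=E\int_0^Sw\,(2nh-2n\Delta-g^2)\,dt. \tag{5}$$
Since $\Pi$ is a projection, $nh\le0$.

To handle the term $n\Delta$, define
$$H(t,y)=E_Q\Big[\int_t^Sn(\hat Z_u)\,du\ \Big|\ \hat Z_t=y\Big],\qquad q_t=H(t,\hat Z_t)-\hat v_tH_y(t,\hat Z_t).$$
By (F1), $0\le H_y\le S-t$. By (F2), $dH(t,\hat Z_t)=-n_tdt+H_y\,d\hat Z_t$. Thus the drift of $wH\Delta$ under $P$ is
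$$w\big(H\Delta-n\Delta-\hat vH_y\Delta-Hh+\hat vH_yh\big)=-w(n\Delta+qg).$$
This process vanishes at times $0$ and $S$. Its local martingale part is a martingale, as in Proposition 1. Therefore
$$\hat J-J(v)\le2E\int_0^Sw\,qg\,dt-\|g\|^2. \tag{6}$$

Let $\Theta_t=E_Q[|\hat Z_S|\mid\mathcal F_t]$. The Cauchy–Schwarz inequality gives $\Theta_t^2\le e^{S-t}E[\hat Z_S^2\mid\mathcal F_t]$, so
$$\|(S-t)\Theta\|^2\le S^3\hat J/3. \tag{7}$$

First suppose $f_h\in\mathcal I$, that is, $0\in I$. Then $-y^-\le n(y)\le y^+$. As $\hat Z$ is a $Q$-martingale,
$$-(S-t)E_Q[\hat Z_S^-\mid\mathcal F_t]\le H(t,\hat Z_t)\le(S-t)E_Q[\hat Z_S^+\mid\mathcal F_t].$$
If $\hat Z_t\ge0$, then $0\le\hat v_tH_y\le(S-t)\hat Z_t$, and hence $|q_t|\le(S-t)E_Q[\hat Z_S^+\mid\mathcal F_t]$. The case $\hat Z_t\le0$ is symmetric. Thus $|q_t|\le(S-t)\Theta_t$. Now (6) and (7) give $\hat J-J(v)\le\|q\|^2\le S^3\hat J/3$.

Secondly, let $I$ be arbitrary. Write $q=q^0+\pi n$, where
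$$q^0=H-(S-t)n-\hat ZH_y,\qquad \pi=S-t+H_y\in[0,2(S-t)].$$
Since $n$ is nondecreasing and 1-Lipschitz, for $u\ge t$ we have
$$\big|E_Q[n_u-n_t\mid\mathcal F_t]\big|\le E_Q[(\hat Z_u-\hat Z_t)^+\mid\mathcal F_t]=E_Q[(\hat Z_u-\hat Z_t)^-\mid\mathcal F_t]\le\Theta_t .$$
For the last step, use the positive part if $\hat Z_t\ge0$ and the negative part otherwise. It follows that $|q^0_t|\le2(S-t)\Theta_t$.

Moreover, $\pi ng\le2(S-t)|n\Delta|$ because $nh\le0$. Formula (2), applied to $\hat Z$ and to $\Delta$, gives $\|n\|^2\le\hat J$ and $w_tE\Delta_t^2\le\|g\|^2$. So each of $q^0$ and $\pi n$ contributes at most $2(S^3\hat J/3)^{1/2}\|g\|$ to $E\int wqg\,dt$. By (6),
$$\hat J-J(v)\le8(S^3\hat J/3)^{1/2}\|g\|-\|g\|^2\le\tfrac{16}3S^3\hat J .$$

Thirdly, we prove the lower bound. Take $b=0$, $I=[0,1]$, $z=1$ and
$$h_t=-\tfrac S8\,\hat Z_t\mathbf 1_{\{\hat Z_t<1\}} .$$
For $S\le8$, the strategy $v=\hat v+h$ is admissible, and $nh=0$. Write $W_{Su}=-\sqrt S\,\bar W_u$ for a Brownian motion $\bar W$ on $[0,1]$. The process $Y_u=(\hat Z_{Su}-1)/\sqrt S$ solves
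$$dY=\min(1+\sqrt S\,Y,1)(d\bar W-\sqrt S\,du),$$
so it converges to $\bar W$ as $S\to0$. Consequently, in $L^2(du\,dP)$,
$$\frac{n_{Su}}{\sqrt S}\to\bar W_u^+,\qquad\frac{8g_{Su}}S\to-\mathbf 1_{\{\bar W_u<0\}},\qquad\frac{8\Delta_{Su}}{S^{3/2}}\to-\int_0^u\mathbf 1_{\{\bar W<0\}}d\bar W .$$
The martingale representation of $\bar W_u^+$ gives
$$E\Big[\bar W_u^+\int_0^u\mathbf 1_{\{\bar W<0\}}d\bar W\Big]=\int_0^uP(\bar W_t<0<\bar W_u)\,dt=\int_0^u\frac{\arccos\sqrt{t/u}}{2\pi}\,dt=\frac u8 .$$
Hence (5) equals $S^3(\frac1{64}-\frac1{128})+o(S^3)$. Since $J_0(v)\to1$, Proposition 3(iv) completes the proof. ∎

## 5. Long Horizons without Unhedgeable Risk

In this section we estimate $\hat J_0$ and $J_0^*$. Put
$$m=\varphi^2=\varphi+1=\frac{3+\sqrt5}2,\qquad U(S,z)=\hat J_0(S,z)-e^{-S}z^2=E\int_0^Sw_tn_t^2\,dt .$$
The golden ratio enters as follows. Once the limit is reached, the truncated cost decays at rate $1/2$ instead of $1$. Below the limit, $y^m$ is an eigenfunction of the generator with eigenvalue $-1/2$, because $m^2-3m+1=0$.

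**Proposition 4 (Cost of the truncated strategy).** *For $0<z\le1$ and $S\ge0$,*
$$U(S,z)\le Kz^me^{-S/2}. \tag{8}$$
*For $S\ge1$ and $e^{-S/2}\le z\le1$,*
$$U(S,z)\le Kz^mS^{-3/2}e^{-S/2}. \tag{9}$$
*The reverse of (9), with a constant $c$, holds in the same range of $z$ for all sufficiently large $S$.*

*Proof.* First let $z=1$. Put $Y=\log\hat Z$ when $\hat Z\le1$, and $Y=\hat Z-1$ otherwise. This change of variable has a locally Lipschitz derivative, and
$$dY=-\big(1+\tfrac12\mathbf 1_{\{Y<0\}}\big)dt-dW,\qquad n_t=Y_t^+ .$$
Let $E^0$ be the expectation under which $Y$ is a standard Brownian motion, and let $L$ be its local time at zero. Girsanov's theorem and Tanaka's formula $\int_0^t\mathbf 1_{\{Y<0\}}dY=L_t/2-Y_t^-$ give
$$G(t):=e^{t/2}En_t^2=E^0\Big[(Y_t^+)^2\exp\Big(-Y_t-\frac{L_t}4-\frac58\int_0^t\mathbf 1_{\{Y_u<0\}}du\Big)\Big].$$
For $y,l>0$, the density of $(Y_t,L_t)$ is $(y+l)(2\pi t^3)^{-1/2}e^{-(y+l)^2/(2t)}$ (Karatzas and Shreve, 1991). The integrand is also bounded. Dropping the occupation time therefore gives $G(t)\le K(1+t)^{-3/2}$.

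For $t\ge2$, restrict the expectation to paths with $L_1\le1$, with $Y_1,Y_t\in[1,2]$, and with no zero in $[1,t]$. The reflection principle gives $G(t)\ge ct^{-3/2}$. Thus
$$\Gamma(t):=e^{t/2}U(t,1)=\int_0^te^{-(t-u)/2}G(u)\,du$$
satisfies $\Gamma(t)\le K(1+t)^{-3/2}$ for all $t$, and $\Gamma(t)\ge ct^{-3/2}$ for $t\ge3$.

Now let $z=e^{-l}<1$, and let $\zeta$ be the time at which $\hat Z$ reaches $1$. Before $\zeta$, the excess is zero and $\log\hat Z$ is a Brownian motion with drift $-3/2$. Therefore
$$e^{u/2}P(\zeta\in du)=\frac{l}{\sqrt{2\pi u^3}}\exp\Big(\frac u2-\frac{(l+3u/2)^2}{2u}\Big)du=z^mP(\zeta'\in du),$$
where $\zeta'$ is the passage time to $l$ of a Brownian motion with drift $\sqrt5/2$. By the strong Markov property,
$$U(S,z)=z^me^{-S/2}E[\Gamma(S-\zeta');\ \zeta'\le S].$$
This gives (8). If $l\le S/2$, then $P(\zeta'>S/2)\le e^{-cS}$, because $\sqrt5/4>1/2$. Splitting the expectation at $\zeta'=S/2$ gives the other two claims. ∎

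No admissible strategy can recover the decay rate $1$ after $Z$ has reached the limit. We record this for all $b\ge0$, for later use.

**Proposition 5 (Cost after reaching the limit).** *Let $I\subset(-\infty,1]$ and $b\ge0$. For every admissible strategy and every stopping time $\zeta\le S$,*
$$E[Z_S^2\mid\mathcal F_\zeta]\ge c\,e^{-3(S-\zeta)/5}\qquad\text{on }\{Z_\zeta\ge1\}.$$

*Proof.* Let $\psi(y)=(y^+)^6$ for $y\le10$, and continue $\psi$ along its tangent for $y>10$. It is convex, its derivative is bounded and Lipschitz, and $\psi(y)\le Ky^2$. For $0<y<10$,
$$-v\psi'+\tfrac12(v^2+b^2)\psi''\ge-\frac{\psi'^2}{2\psi''}=-\tfrac35\psi .$$
For $y\ge10$ and $v\le1$, we have $-v\psi'\ge-\psi'(10)\ge-\frac35\psi$. For $y\le0$, all terms vanish. Hence $e^{3t/5}\psi(Z_t)$ is a submartingale, and the claim follows. ∎

**Proposition 6 (Lower bound for the optimal cost).** *Let $2<r<6$. For $S\ge1$ and $0<z\le1$,*
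$$J_0^*(S,z)\ge c_r\,z^rS^{(r-1)/2}\exp\Big(-\frac{rS}{2(r-1)}\Big).$$

*Proof.* Constants in this proof may depend on $r$. Put $r'=r/(r-1)\in(6/5,2)$. Fix an admissible strategy with cost $J$. Let $\zeta$ be the first time at which $Z\notin(0,1)$, or $S$ if that is earlier.

Put $\Lambda_t=ce^{-3(S-t)/5}$, with $c\le1$ as in Proposition 5. On $\{\zeta<S\}$ we have $Z_\zeta\in\{0,1\}$. Also, the stopped process is a bounded $Q$-martingale. Hence
$$J\ge E[\Lambda_\zeta Z_\zeta^2],\qquad z=E[\xi_\zeta Z_\zeta].$$
For $y>0$, put $Y_t=\log(y\xi_t/\Lambda_t)$ and $\delta=\min(r'-1,2-r')$. Since $0\le Z_\zeta\le1$,
$$yz-J\le E\big[\Lambda_\zeta\min(e^{Y_\zeta},e^{2Y_\zeta})\big]\le E\big[\Lambda_\zeta e^{r'Y_\zeta-\delta|Y_\zeta|}\big].$$
Let $E'$ be the expectation with density process $\xi_t^{r'}e^{-r'(r'-1)t/2}$, and put $\lambda=(r'-1)(r'/2-3/5)>0$. The last bound becomes
$$yz-J\le Ky^{r'}e^{r'(r'-1)S/2}\,E'\big[e^{-\lambda(S-\zeta)-\delta|Y_\zeta|}\big]. \tag{10}$$

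Under $E'$, the process $Y$ is a Brownian motion with a constant drift that depends only on $r$. The density of $Y_t$ is at most $(2\pi t)^{-1/2}$. By independence of increments, for each integer $j\in[0,S]$,
$$E'\sup_{j\le t\le(j+1)\wedge S}e^{-\delta|Y_t|}\le K\,E'e^{-\delta|Y_j|}\le K(1+j)^{-1/2},$$
uniformly in $y$. The expectation in (10) is thus at most $K\sum_{j\le S}e^{-\lambda(S-j)}(1+j)^{-1/2}\le KS^{-1/2}$. We obtain
$$J\ge yz-Ky^{r'}S^{-1/2}e^{r'(r'-1)S/2}.$$
Maximizing over $y$ proves the claim. ∎

For suitable $z$, this bound is attained up to a constant by making the terminal shortfall the payoff of a put on the logarithm of the stock price.

**Proposition 7 (A better strategy).** *Fix $s\in(0,1)$. For all sufficiently large $S$, there are $z>0$ and a $[0,\frac12]$-valued strategy $v$, adapted to $W$, such that*
$$J_0(v)\asymp S^{-1/2}e^{-(1+s)^2S/2},\qquad\hat J_0(S,z)\ge c\,S^{-(m+3)/2}e^{-(1+ms^2)S/2}.$$
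*The constants depend only on $s$.*

*Proof.* Let $Z_t=\frac12E_Q[(-\tilde W_S-sS)^+\mid\mathcal F_t]$ and $z=Z_0$. Then $dZ=-v\,d\tilde W$ with
$$v_t=\frac12\Phi\Big(\frac{-\tilde W_t-sS}{\sqrt{S-t}}\Big).$$
For fixed $k>0$, for $j=1,2$ and for $S\ge1$,
$$E\big[((W_S-kS)^+)^j\big]=\frac{e^{-k^2S/2}}{\sqrt{2\pi S}}\int_0^\infty y^je^{-ky-y^2/(2S)}dy\asymp S^{-1/2}e^{-k^2S/2}.$$
The choice $j=2$, $k=1+s$ gives the cost under $P$. The choice $j=1$, $k=s$ gives $z\asymp S^{-1/2}e^{-s^2S/2}$. Thus $z\in[e^{-S/2},1]$ for large $S$, and the lower bound of Proposition 4 applies. ∎

## 6. Long Horizons under Unhedgeable Risk

We now return to the full model. First we treat an investor for whom the limit already binds at time zero.

**Proposition 8 (An initially binding limit).** *Let $I$ be normalized, $0\le b\le1/4$ and $\eta\ge0$. Suppose that $\hat J(t,1;b,I)\le2\hat J_0(t,1)+\eta$ for all $t\ge0$. Then, for all $S$ and all $z\ge1$,*
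$$\hat J\le K\big(J^*+(J^*)^{3/4}\big)+\eta .$$

*Proof.* Let $\psi(y)=e^y$ for $y\le0$ and $\psi(y)=1+y+y^2/2$ for $y\ge0$. Define
$$F(t,y)=E\psi\big(y-t+\sqrt{1+b^2}\,W_t\big).$$
Since $0\le\psi''\le\psi'$, we have $0\le F_{yy}\le F_y$. The drift of $F(S-t,Z_t)$ is
$$(1-v_t)\Big(F_y-\frac{1+v_t}2F_{yy}\Big).$$
It is nonnegative for $v_t\le1$ and zero for $v_t=1$. The local martingale part is a martingale because $F_y$ has linear growth.

Monotonicity and Jensen's inequality give $F(t,1)\ge E[e^{W_t-t};W_t\le t]$. Together with $\psi(y)\le e^y$ and $b\le1/4$, this yields
$$\tfrac12e^{-t/2}\le F(t,1)\le e^{1-9t/20}. \tag{11}$$
Also $y^2/2\le\psi(y)\le5y^2/2$ for $y\ge1$.

For any admissible strategy, let $\zeta$ be the time at which $Z$ reaches $1$. Optional stopping, (11), Jensen's inequality and Proposition 5 give
$$F(S,z)\le e\,E\big[e^{-9(S-\zeta)/20};\zeta\le S\big]+\tfrac52J\le K(J^{3/4}+J).$$

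The truncated strategy equals $1$ up to its own hitting time, so $F(S-t,\hat Z_t)$ is a martingale until then. By the hypothesis, (8) and (11), we have $\hat J(t,1;b,I)\le KF(t,1)+\eta$. The strong Markov property now gives $\hat J\le KF(S,z)+\eta$. Combining the two bounds proves the claim. ∎

**Theorem 2 (The cost of truncation over long horizons).** *For $S\ge1$,*
$$R(S)\asymp S^{-(3+\varphi)/2}\exp\Big(\frac{S}{2\varphi}\Big).$$

*Proof.* For the lower bound, take $s=1/\varphi$ in Proposition 7. Then $(1+s)^2=m$ and $ms^2=1$. By Proposition 3(iv),
$$R(S)\ge c\,S^{-(m+2)/2}e^{(m-2)S/2}$$
for large $S$. This is the stated order, since $m+2=3+\varphi$ and $m-2=1/\varphi$. For bounded $S$, use $R(S)\ge1$.

For the upper bound, Proposition 3(i) and (ii) give
$$\hat J\le2\hat J(S,z;0,I_0)+KS^2J^*,\qquad J^*\ge J^*(S,z;0,I_0).$$
It is therefore enough to treat $b=0$ and the interval $I_0$. If $z=0$, the truncated cost is zero. By reflection, assume $z>0$.

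If $\sup I_0=\infty$, the truncated strategy is the unconstrained optimum. If $\sup I_0=0$, its cost is $z^2$, which is optimal because every admissible strategy has $EZ_S\ge z$. Otherwise, rescale so that $I_0$ is normalized. It remains to bound $\hat J_0/J_0^*$. Recall that $J_0^*\ge e^{-S}z^2$ by (2).

**Case 1:** $0<z\le e^{-S/2}$. By (8),
$$\hat J_0/J_0^*\le1+Kz^{m-2}e^{S/2}\le1+Ke^{(3-m)S/2}.$$

**Case 2:** $e^{-S/2}\le z\le1$. Proposition 6 with $r=m$ gives $J_0^*\ge cz^mS^{\varphi/2}e^{-\varphi S/2}$. By (9),
$$\hat J_0/J_0^*\le1+KS^{-(3+\varphi)/2}e^{(\varphi-1)S/2}.$$

**Case 3:** $z\ge1$. Proposition 8 with $b=\eta=0$, and Proposition 5 with $\zeta=0$, give
$$\hat J_0/J_0^*\le K\big(1+(J_0^*)^{-1/4}\big)\le Ke^{3S/20}.$$

Case 2 has the stated order, since $\varphi-1=1/\varphi$. The rates in Cases 1 and 3 are below $0.2$, whereas $1/(2\varphi)>0.3$. ∎

The examples behind Theorem 2 let $b$ decrease as $S$ grows. To study a fixed market, we need to know that the unhedgeable noise does not accumulate.

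**Proposition 9 (Stability of the truncated strategy).** *Suppose that $0\in\operatorname{int}I$ and that every finite endpoint of $I$ has absolute value at least $2b$. For $z\in I$,*
$$\hat J\le2e^{-S/8}z^2+8b^2 .$$

*Proof.* On each side of zero, put $\Psi(y)=d^2(\cosh(y/d)-1)$, where $d$ is the distance from zero to the endpoint on that side. If that side has no endpoint, put $\Psi(y)=y^2/2$. Then $\Psi$ is $C^2$, $\Psi(y)\ge y^2/2$, and $\Psi(z)\le z^2$ for $z\in I$.

The inequalities $\tanh u\ge\frac34\min(u,1)$ and $\cosh u-1\le\min(u,1)^2\cosh u$ hold for $u\ge0$. They give
$$-\Pi(y)\Psi'(y)+\tfrac12\Pi(y)^2\Psi''(y)\le-\tfrac14\Psi(y).$$
The assumption on the endpoints gives $\frac12b^2\Psi''\le\frac12b^2+\frac18\Psi$. By Itô's formula, localization and Fatou's lemma, $E\Psi(\hat Z_S)\le e^{-S/8}\Psi(z)+4b^2$. ∎

**Theorem 3 (The cost of truncation in a fixed market).** *Fix the stock, the cash flow and the VaR limit. Suppose that $f_h\in\operatorname{int}\mathcal I$ and that $\sigma|f_i-f_h|\ge4\beta\sqrt{1-\rho^2}$ for every finite endpoint $f_i$ of $\mathcal I$. Put*
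$$\varepsilon=\frac{\beta\sqrt{1-\rho^2}}{\sigma\max_i|f_i-f_h|}\in\big(0,\tfrac14\big].$$
*Then, with absolute constants,*
$$\sup_{T,\,x,\,\gamma>0}\frac{\hat J}{J^*}\asymp\omega(\varepsilon):=\varepsilon^{-(1-1/\sqrt5)}\Big(\log\frac1\varepsilon\Big)^{-(2+1/\sqrt5)} .$$

*Proof.* The supremum is over $S>0$ and $z\in\mathbb R$. Put $\kappa=m/(m+1)$ and $\chi=2+1/\sqrt5$. Direct computation gives
$$2(1-\kappa)=1-\frac1{\sqrt5},\qquad\chi=\frac{3+m\kappa}2=\frac{m+3-\kappa}2 .$$

First we prove the upper bound. By reflection and Proposition 3(iii), assume $z\ge0$ and $S\ge1$. Then $J^*\ge b^2/2$.

If $\sup I=\infty$, the excess vanishes until $\hat Z$ reaches zero. Formula (2), the strong Markov property and Proposition 9 give $\hat J\le J^*+8b^2\le17J^*$.

Otherwise, rescale so that $I$ is normalized. Then $\varepsilon\le b\le1/4$, and hence $\omega(b)\le K\omega(\varepsilon)$. Put $\ell=\log(1/b)$. Both $\ell$ and $b^{-1/2}$ are at most $K\omega(b)$, because $1-1/\sqrt5>1/2$. For $0\le y\le1$ and all $t\ge0$,
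$$\hat J(t,y;b,I)\le2\hat J_0(t,y)+Kb^2\ell. \tag{12}$$
This follows from Proposition 3(i) when $t\le16\ell$, and from Proposition 9 when $t\ge16\ell$.

If $S\le\ell/2$, the ratio is at most $b^{-1/2}$ by Proposition 3(iii). If $z\ge1$, then (12) and Proposition 8 bound it by $K(b^{-1/2}+\ell)$. For $S\ge\ell/2$ and $z\le1$, (12) gives
$$\hat J/J^*\le K\ell+2U(S,z)/J^*,$$
and two cases remain.

**Case 1:** $z\le e^{-S/2}$. By (8), $U\le K(e^{-S}z^2)^{3/4}\le K(J^*)^{3/4}$. Hence $U/J^*\le Kb^{-1/2}$.

**Case 2:** $z\ge e^{-S/2}$. Since $J^*\ge J_0^*$, Proposition 6 with $r=m+1$ gives $(J^*)^\kappa\ge cz^mS^{m\kappa/2}e^{-S/2}$. By (9),
$$U/J^*\le K(J^*)^{\kappa-1}S^{-\chi}\le Kb^{-2(1-\kappa)}\ell^{-\chi}=K\omega(b).$$

Secondly, we prove the lower bound. The ratio is always at least one, so we may assume that $\varepsilon$ is small. Reflect and rescale so that the farthest finite endpoint is $1$. Then $I$ is normalized and $b=\varepsilon$.

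Take $s=1/m$, and define $S$ by $S^{-1/2}e^{-(1+s)^2S/2}=b^2$. Then $S\asymp\log(1/b)$ and $1+ms^2=1+s=1/\kappa$. Proposition 7 provides $z$ and a strategy $v^1$ with values in $[0,\frac12]\subset I/2$ such that
$$J_0(v^1)\le Kb^2,\qquad\hat J_0(S,z)\ge c\,b^{2\kappa}S^{-\chi}.$$
Let $v^2$ be the truncated strategy with initial state $0$, noise $b$ and interval $I/2$. Its cost is at most $8b^2$ by Proposition 9. The sum $v^1+v^2$ takes values in $I$, and (1) is linear, so $J^*(S,z;b,I)\le Kb^2$.

On the other hand, Proposition 3(i) gives
$$\hat J\ge\tfrac12\hat J_0(S,z)-3b^2S\ge c\,b^{2\kappa}S^{-\chi}$$
for small $b$. Thus $\hat J/J^*\ge c\,\omega(\varepsilon)$. ∎

## 7. Illustration of the Results

We use the two parameter sets of Ye and Li (2010). Both have $x=\gamma=1$, $T=10$, $\alpha=0.01$, $\beta=0.14$ and $\rho=0.2$, and we take their values $N=37.74$ and $M=5.273$. All figures refer to the truncation of the corrected feedback (3).

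**Table 1. Parameters and cost ratios**

| Set | $\mu$ | $\sigma$ | $S$ | $f_h\in\mathcal I$ | $\hat J/J^*$ |
|---|---|---|---|---|---|
| 1 | 0.05 | 0.3 | 0.278 | yes | between 1 and 1.0072 |
| 2 | 0.8 | 0.02 | 16000 | no | more than 170 |

In the first set, $N\beta\sqrt{1-\rho^2}\approx5.177$ is below $M+\mu f_h\approx5.268$, so the pure hedge satisfies the limit. Truncation is not optimal by Proposition 2, but by Theorem 1 it raises the cost by at most $0.72\%$. This bound holds for every initial wealth and every $\gamma$.

In the second set, $f_h=-1.4$ and $\mathcal I=[f_1,\infty)$ with $f_1\approx0.0164$. Thus $z=10.6$ and $I=[a,\infty)$ with $aS\approx11.33$. The constant holding $f_1$ has cost $(z-aS)^2+(a^2+b^2)S<0.74$. For the truncated strategy,
$$\frac d{dt}E\hat Z_t=-E\max(\hat Z_t,a)\le-\max(E\hat Z_t,a).$$
Since $\log(z/a)<10$, we get $E\hat Z_S\le-a(S-11)<-11.3$, and hence $\hat J>127$. The truncated strategy builds up wealth early to pay for a short hedge that the limit never allows it to hold, and so it overshoots the target.
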